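# A Short Proof for Approximating the Ratio of Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Iyer, Wei and Bilmes (2016) proved that the ratio of two monotone submodular functions on $n$ items can be minimized in polynomial time within a factor $O(\sqrt n\log n)$. Their proof rests on the ellipsoidal approximation of a submodular function. We give a short proof that uses only diminishing returns, telescoping sums and an average. It improves the factor to $2\sqrt n$, with a deterministic algorithm that makes $O(n^{3/2})$ function evaluations and calls no optimization subroutine. We also include a self-contained proof of the nearly matching lower bound.

## 1. Introduction

Let $V=[n]$, where $[v]=\{1,\dots,v\}$ and $[0]=\emptyset$. For a set function $f:2^V\to\mathbb R_+$, write $f(v)=f(\{v\})$ and $f(v|S)=f(S\cup\{v\})-f(S)$. We call $f$ *monotone* if these gains are nonnegative, and *submodular* if
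$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{for all }S,T\subseteq V. \tag{1}$$
An equivalent form of (1) is *diminishing returns*: $f(v|T)\le f(v|S)$ whenever $S\subseteq T$ and $v\notin T$. Since $f\ge0$, (1) also gives *subadditivity*: $f(S\cup T)\le f(S)+f(T)$.

Bai et al. (2016) introduced ratio of submodular (RS) minimization:
$$\text{Problem 1:}\qquad \min_{\emptyset\ne X\subseteq V}\ \frac{f(X)}{g(X)}. \tag{2}$$
We keep their hypotheses. Both functions are monotone, submodular, positive on singletons, and accessed through value queries. Neither has to vanish on $\emptyset$. Taking reciprocals turns a guarantee for Problem 1 into one for maximizing $g/f$, which covers applications such as the F-measure and utility per unit cost.

### 1.1. The Main Theorem

The general approximation guarantee of Bai et al. is their Theorem 3.5: Problem 1 can be solved in polynomial time within a factor $O(\sqrt n\log n)$. They obtain it with an algorithm called ELLIPSOIDAPPROX. We obtain it with a different algorithm, under the same hypotheses and with the factor $2\sqrt n$ (Theorem 3.1).

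The idea is to build a short list of sets, depending only on $f$, such that every nonempty $X$ is covered by listed sets of total cost at most $2\sqrt n\,f(X)$. The $g$-values of these sets sum to at least $g(X)$, so one of them has a good ratio.

### 1.2. Roadmap

Section 2 compares the argument with earlier ones and credits its ingredients. Section 3 contains the algorithm and the whole proof, and can be read independently of the other sections. Section 4 proves the lower bound, and Section 5 records two extensions.

## 2. Connections to Related Work

**Connections to ellipsoidal approximation:** The proof of Bai et al. has three layers. It first replaces $f$ by the square root of a modular function. This is the theorem of Goemans et al. (2009), proved by approximating the largest ellipsoid inscribed in a symmetrized polymatroid. It then reduces the new ratio to a sequence of covering problems. Finally, it invokes a bicriterion greedy guarantee for each of them. Our proof uses none of the three.

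**Relation to combinatorial sketches:** The closest work in method is that of Cohavi & Dobzinski (2014). Without geometry, they approximate a monotone submodular function within $O(\sqrt n\log n)$ by a maximum of modular functions. They do not consider ratios, but one can apply their sketch to $g$ and handle each modular denominator by submodular minimization. This is the simplest route to the main theorem that we know from earlier results. Besides submodular minimization, it needs a reduction to polynomially bounded singleton values, a dyadic search over two parameters, and a subroutine for cardinality-constrained maximization.

We share their idea of balancing singletons against about $\sqrt n$ vectors of marginal gains. In our argument, one sort and one deletion rule replace the reduction, the search and both subroutines.

**Relation to greedy analyses:** Bai et al. also analyze a greedy method, GREEDRATIO. Qian et al. (2017) sharpen its guarantee for normalized functions, and Perrault et al. (2021) give a new analysis that allows non-normalized ones. These bounds depend on the curvature of $f$. In the worst case they are no better than $n$, and Perrault et al. still use the ellipsoid for general instances.

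**Origins of the ingredients:** The charges made in one pass of our algorithm form a greedy vector of Edmonds (1970), and (5) below is the standard proof that such a vector lies below $f$. Paying toward an item until its cost is met is familiar from primal-dual covering algorithms (Bar-Yehuda & Even, 1981). Marginal gains are accumulated over repeated passes in iterated peeling for densest subgraph (Boob et al., 2020; Chekuri et al., 2022). Our nested sets $S_t$ were suggested by the principal partition of a polymatroid (Fujishige, 1980), for which they are an inexpensive substitute. No result from these papers is assumed.

## 3. An Approximation Algorithm for RS Minimization

### 3.1. Submodular f and Submodular g

We first reset $f(\emptyset)$ and $g(\emptyset)$ to $0$. This changes no feasible ratio and preserves monotonicity. It also preserves (1): that inequality is an identity if $S$ or $T$ is empty, and otherwise the reset can only lower its right side.

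The algorithm, CHARGERATIO, sorts the items by singleton cost and makes $\lceil2\sqrt n\,\rceil$ passes over them. In each pass, every remaining item pays its marginal cost with respect to the remaining items before it. An item $v$ takes no part in later passes once it has paid at least $f(v)$ in total. The output is the best of the singletons and the prefixes encountered.

---

**Algorithm 1** CHARGERATIO for RS minimization

1. Number the items so that $f(1)\le f(2)\le\dots\le f(n)$.
2. Set $k\leftarrow\lceil2\sqrt n\,\rceil$ and $p(v)\leftarrow0$ for all $v\in V$.
3. For $t=1,\dots,k$:
   - Set $S_t\leftarrow\{v\in V: p(v)<f(v)\}$.
   - For each $v\in S_t$, add $f(v\,|\,S_t\cap[v-1])$ to $p(v)$.
4. Let $\mathcal C$ consist of all singletons and all sets $S_t\cap[v]$ with $t\le k$ and $v\in S_t$.
5. Return $\hat X\in\operatorname{argmin}_{Y\in\mathcal C}f(Y)/g(Y)$.

---

**Theorem 3.1.** *CHARGERATIO makes $O(n^{3/2})$ evaluations of $f$ and $g$, and its output satisfies*
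$$\frac{f(\hat X)}{g(\hat X)}\le2\sqrt n\;\frac{f(X)}{g(X)}\qquad\text{for every nonempty }X\subseteq V. \tag{3}$$

*Proof.* Only members of $\mathcal C$ need to be evaluated, and $|\mathcal C|\le n(k+1)$.

Fix $X$, let $m$ be its largest item, and put $A_t=S_t\cap[m]$. Let $c_t(v)\ge0$ be the amount that $v$ pays in pass $t$, with $c_t(v)=0$ for $v\notin S_t$. We cover $X$ by $A_t$ and the singletons of $X\setminus A_t$, and bound the cost of each part.

*The sets $A_t$ are cheap on average.* An item $v$ has paid less than $f(v)$ before its last payment, and that payment is at most $f(v|\emptyset)=f(v)$. So it pays at most $2f(v)$ overall. In pass $t$, the payments of the items in $[m]$ telescope to $f(A_t)$. Hence
$$\sum_{t=1}^k f(A_t)=\sum_{v\le m}\sum_{t=1}^k c_t(v)\le\sum_{v\le m}2f(v)\le2n\,f(X), \tag{4}$$
where the last step uses $f(v)\le f(m)\le f(X)$ for $v\le m$.

*The singletons are cheap.* By diminishing returns, the amount that the items of $X$ pay in any one pass $s$ is
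$$\sum_{v\in X}c_s(v)\le\sum_{v\in X\cap S_s}f(v\,|\,X\cap S_s\cap[v-1])=f(X\cap S_s)\le f(X). \tag{5}$$
Each item $v$ of $X\setminus A_t=X\setminus S_t$ has paid at least $f(v)$ during the first $t-1$ passes. Hence
$$\sum_{v\in X\setminus A_t}f(v)\le(t-1)\,f(X). \tag{6}$$

*Averaging.* Let $\rho=f(\hat X)/g(\hat X)$. Then $\rho\,g(Y)\le f(Y)$ for every $Y\in\mathcal C\cup\{\emptyset\}$, which includes each $A_t$ and each singleton. Since $g$ is monotone and subadditive, (6) gives
$$\rho\,g(X)\le\rho\,g(A_t)+\sum_{v\in X\setminus A_t}\rho\,g(v)\le f(A_t)+(t-1)\,f(X). \tag{7}$$
Average (7) over $t=1,\dots,k$ and apply (4). As $k-1\le2\sqrt n\le k$,
$$\rho\,g(X)\le\Big(\frac{2n}{k}+\frac{k-1}{2}\Big)f(X)\le2\sqrt n\,f(X).\qquad\square$$

### 3.2. Submodular f with Bounded Curvature

The same algorithm also attains the factor $1/(1-e^{\kappa_f-1})$ that Bai et al. state for GREEDRATIO in their Theorem 3.4. Here
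$$\kappa_f=1-\min_{v\in V}\frac{f(v\,|\,V\setminus\{v\})}{f(v)}$$
is the curvature of the input function $f$. For normalized functions, the bound below is already implied for GREEDRATIO by Qian et al. (2017).

**Proposition 3.2.** *Let $\kappa_f<1$. Any nonempty set whose ratio is at most that of every singleton solves Problem 1 within a factor*
$$\frac1{1-\kappa_f}\le\frac1{1-e^{\kappa_f-1}}.$$

*Proof.* Let $\rho$ be the ratio of that set, and let $X$ be nonempty. By telescoping, diminishing returns and the subadditivity of $g$,
$$f(X)\ge\sum_{v\in X}f(v\,|\,V\setminus\{v\})\ge(1-\kappa_f)\sum_{v\in X}f(v)\ge(1-\kappa_f)\,\rho\sum_{v\in X}g(v)\ge(1-\kappa_f)\,\rho\,g(X).$$
The comparison of the two factors is $1-e^{-x}\le x$ at $x=1-\kappa_f$. $\square$

The proposition always applies to CHARGERATIO. When $f(\emptyset)=g(\emptyset)=0$ it also applies to GREEDRATIO, whose first candidate is then a best singleton.

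## 4. Hardness of RS Minimization

For completeness, we show that Theorem 3.1 is optimal up to a factor $O(\sqrt{\log n})$. This includes the $n^{1/2-\epsilon}$ lower bound in Theorem 4.1 of Bai et al. As in their proof, the instances and the indistinguishability argument come from Goemans et al. (2009) and Svitkina & Fleischer (2011), and the order $\sqrt{n/\log n}$ is that of the latter paper. The only probability estimate needed is a union bound.

**Theorem 4.1.** *Fix $c\ge1$ and let $n$ be sufficiently large. For every algorithm, possibly randomized, that makes at most $n^c$ value queries, there is an instance of Problem 1 on which its ratio is $\Omega(\sqrt{n/\log n})$ times the optimum with probability at least $1-2/n$. The implied constant depends only on $c$.*

*Proof.* Let $\beta=\lceil(c+1)\log_2n\rceil$ and $\alpha=\lfloor\sqrt{n\beta/6}\rfloor$, so that $\beta\le\alpha\le n$. For a uniformly random $R\subseteq V$ of size $\alpha$, put
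$$g(X)=\min\{|X|,\alpha\},\qquad f_R(X)=\min\big\{|X\setminus R|+\min\{|X\cap R|,\beta\},\ \alpha\big\}.$$
Both functions are monotone submodular, since that class is closed under sums and under taking the minimum with a constant. Also $f_R\le g$ and $f_R(R)/g(R)=\beta/\alpha$.

Fix a set $X$ and a subset $Y\subseteq X$ of size $g(X)$. If $|Y\cap R|<\beta$, then $f_R(X)\ge f_R(Y)=|Y|=g(X)$. Any given $\beta$ items all lie in $R$ with probability at most $(\alpha/n)^\beta$. Therefore
$$\Pr[f_R(X)\ne g(X)]\le\binom\alpha\beta\Big(\frac\alpha n\Big)^\beta\le\Big(\frac{e\alpha^2}{\beta n}\Big)^\beta\le2^{-\beta}\le n^{-c-1}. \tag{8}$$

Fix the random bits of the algorithm and run it on the pair $(g,g)$. Its queries and its output are at most $n^c+1$ sets, chosen independently of $R$. By (8), with probability at least $1-2/n$, the functions $f_R$ and $g$ agree on all of them. In that event the run on $(f_R,g)$ is identical and returns a set of ratio $1$, while the optimum is at most $\beta/\alpha$. Averaging over the random bits gives a fixed $R$ for which this happens with probability at least $1-2/n$. Finally, $\alpha/\beta=\Omega(\sqrt{n/\log n})$. $\square$

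## 5. Extensions

### 5.1. Subadditive g

The structure of $g$ enters the proof of Theorem 3.1 only in the first inequality of (7). The theorem therefore holds for every monotone subadditive $g$ that is positive on singletons. The list $\mathcal C$ depends only on $f$, so one list serves all such denominators.

### 5.2. Approximating f Everywhere

Earlier routes deduce the ratio guarantee from an approximation of $f$ or $g$ on all sets. Here such an approximation is a by-product. It has no logarithmic factor, unlike those of Goemans et al. (2009) and Cohavi & Dobzinski (2014), although it has a different functional form.

**Corollary 5.1.** *From $O(n^{3/2})$ value queries one can construct a function $\hat f$, computable in polynomial time without further queries, such that $f(X)\le\hat f(X)\le2\sqrt n\,f(X)$ for every nonempty $X\subseteq V$.*

*Proof.* Run Steps 1–4 of Algorithm 1, storing the sets $S_t$ and the values of $f$ on $\mathcal C$. With $A_t=S_t\cap[\max X]$ and $f(\emptyset)$ reset to $0$, define
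$$\hat f(X)=\min_{1\le t\le k}\Big(f(A_t)+\sum_{v\in X\setminus A_t}f(v)\Big).$$
Each of the $k$ expressions is at least $f(X)$ by monotonicity and subadditivity. Their average is at most $2\sqrt n\,f(X)$ by (4) and (6). $\square$
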